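# Approximating Normalised Responsibility in Transition Systems: A Dichotomy for Piecewise Polynomial Power Indices

Claude

*Autonomous unpublished manuscript*

## Abstract

Power indices such as the Shapley and Banzhaf values are used to ascribe responsibility for a safety violation to the states of a transition system. Exact computation is #P-hard, and sampling only guarantees an additive error. This can be uninformative, because all Banzhaf responsibilities may be exponentially small. We therefore ask when each state's *share* of the total responsibility can be approximated.

For explicitly given finite systems, we approximate all shares of forward Banzhaf responsibility to within $\varepsilon$, in randomised time polynomial in the size of the system and $1/\varepsilon$. We then classify all power indices given by a measure on $[0,1]$ with finitely many atoms, a piecewise polynomial density and rational data. Disregard atoms at $0$ and $1$, and assume $\mathsf{NP}\neq\mathsf{RP}$. Then the forward problem is tractable exactly if the support of the measure is empty or an interval containing $1/2$. The pessimistic backward problem is tractable exactly if the support is empty or an interval containing $[0,1/2]$.

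The algorithms rest on a fully polynomial randomised approximation scheme, with relative error, for the probability of winning a two-player safety or reachability game. It applies to every finite graph, provided that the player receives each state independently with probability at least $1/2$. For every fixed probability in $(0,1/2)$, such a scheme would imply $\mathsf{NP}=\mathsf{RP}$.

## 1 Introduction

When a model checker reports that a system can reach a bad state, the developer has to decide where to look for the fault. Responsibility values support this decision by ranking the states. A coalition of states wins if it can keep the system safe against the remaining states, and a power index turns the winning coalitions into one number per state.

Mascle et al. (2021) introduced this approach for *forward* responsibility, which depends on the system alone. Baier et al. (2024) developed *backward* responsibility, which also depends on a counterexample, and extended the definitions from the Shapley value to general power indices. Their optimistic variant is easy to compute but does not rank the responsible states. The forward and pessimistic backward variants do rank them, but are #P-hard. Even positivity of a given state's responsibility is NP-hard, so we cannot expect a relative approximation for every state.

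Large models are therefore analysed by sampling coalitions. This suits the Shapley value, whose responsibilities sum to $1$ in every nontrivial instance. For other indices, the sampling error may be far larger than all responsibilities together.

Consider the railway network in Figure 1. The switch $s$ selects one of two lines to the destination ✓. Every switch on either line can also send the train to an accident ✗.

```
        ┌─► a₁ ─► a₂ ─► … ─► a_k ───────────► ✓
  ─► s ─┤
        └─► b₁ ─► b₂ ─► … ─► … ─► b_2k ─────► ✓
```

*Figure 1: A network with a short and a long line. Every $a_i$ and $b_i$ has a further transition to ✗.*

The forward Banzhaf responsibility is $2^{-k}$ for each $a_i$, about $2^{-k}$ for $s$, and $2^{-2k}$ for each $b_i$. So $s$ and the short line share almost all responsibility. Yet sampling needs about $2^k$ coalitions before it finds a single one in which $s$ matters. We would like an error that is small compared with the *total* responsibility, however small that total is.

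**Main Contributions:** In Section 3, we show that a player who receives each state with probability at least $1/2$ obeys a union bound, although she faces an opponent. Section 4 turns this into a fully polynomial randomised approximation scheme (FPRAS) for her probability of winning a reachability or safety game (Theorem 9). Section 5 determines, assuming $\mathsf{NP}\ne\mathsf{RP}$, for which piecewise polynomial power indices the shares of responsibility can be approximated (Theorem 13). In particular, a state of nearly maximal forward Banzhaf responsibility can be found in randomised polynomial time. Approximating the backward Banzhaf shares is NP-hard. It becomes polynomial if only logarithmically many states are optimistically responsible.

**Other Related Work:** Additive sampling guarantees for power indices are given by Bachrach et al. (2010). Responsibility has been scaled to larger systems by grouping states into actors (Baier, Klüppelholz and Lehmann 2024) and by refinement (Baier et al. 2025). Neither technique gives a polynomial bound for the responsibility of individual states.

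Bahmani et al. (2026) study games whose states are assigned to the players by coin tosses. They prove that the winning probability is #P-hard to compute and give randomised schemes to estimate it. We determine for which fixed coins a *relative* error is achievable in reachability and safety games.

The closest algorithmic result is the FPRAS for two-terminal network reliability by Feng, Fu and Guo (2026). Reliability corresponds to reachability games in which the opponent can move to a losing sink from every state, so that a win is witnessed by a single path. From their work we take the idea of guiding a search by the connection probabilities of intermediate vertices. The first version of their paper also uses annealing in the spirit of Jerrum, Sinclair and Vigoda (2004), as we do. Our estimator is a form of multilevel splitting (Glasserman et al. 1999). The new difficulties are that a winning strategy branches, and that a safety strategy has no target from which a search could start.

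The attractor of a random coalition is a threshold process in the sense of Kempe, Kleinberg and Tardos (2003). Lemma 1 is related to the antisense coupling that Mossel and Roch (2010) use for submodular threshold processes. Ours are in general not submodular once a state has three successors. Inequality (2) plays the role that the inequality of van den Berg and Kesten (1985) has in percolation.

## 2 Preliminaries

*Transition systems.* A transition system is a tuple $(S,\to,s_0,\mathit{Bad})$ with a finite set $S$ of $n$ states, a transition relation, an initial state and a set of bad states. It is given explicitly, and every state $s$ has a nonempty set $\mathrm{Post}(s)$ of successors. Without loss of generality, bad states are absorbing, i.e. their only transition is a self-loop. A *counterexample* is a loop-free path $\rho_0\dots\rho_k$ from $s_0$ in which exactly the last state is bad. For $Z\subseteq S$, let $\partial Z$ be the set of states outside $Z$ with a successor in $Z$.

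*Games.* For a player who controls the states in $C\subseteq S$, let
$$\mathrm{Pre}_C(X)=\{s\in C\mid \mathrm{Post}(s)\cap X\ne\varnothing\}\cup\{s\in S\mid \mathrm{Post}(s)\subseteq X\}.$$
Then $S\setminus \mathrm{Pre}_{S\setminus C}(X)=\mathrm{Pre}_C(S\setminus X)$. The *attractor* $\mathrm{Attr}_C(A)$ is the least set $X\supseteq A$ with $\mathrm{Pre}_C(X)\subseteq X$. It consists of the states from which the player can force a visit to $A$. We omit braces if $A$ is a singleton. Attractors are computable in linear time and monotone in $C$ and $A$. They are also transitive: $x\in\mathrm{Attr}_C(A)$ implies $\mathrm{Attr}_C(x)\subseteq\mathrm{Attr}_C(A)$.

In the safety game, *Safe* controls $C$ and tries to avoid $\mathit{Bad}$, while *Reach* controls $S\setminus C$. The winning region of *Safe* is $W_C=S\setminus\mathrm{Attr}_{S\setminus C}(\mathit{Bad})$. It is the largest set $X$ without bad states that satisfies $X\subseteq\mathrm{Pre}_C(X)$.

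*Cooperative games.* The forward game has $v_{\mathrm{fw}}(C)=1$ if $s_0\in W_C$, and $v_{\mathrm{fw}}(C)=0$ otherwise. The pessimistic backward game $v_{\mathrm{pes}}$ is defined in the same way, except that each $\rho_i\notin C$ with $i<k$ must move to $\rho_{i+1}$. From now on, "backward" refers to this game. Both games are monotone, and $v_{\mathrm{pes}}(\varnothing)=0$.

*Random coalitions.* A $\mathbf p$-random coalition contains each state $s$ independently with probability $p_s$. We call $\mathbf p$ *favourable* if all $p_s\ge 1/2$. If all $p_s$ equal $p$, we write, for a monotone game $v\colon 2^S\to\{0,1\}$,
$$f(p)=\Pr[v(C)=1],\qquad I_s(p)=\mathbb E\big[v(C\cup\{s\})-v(C\setminus\{s\})\big],\qquad I(p)=\sum_s I_s(p).$$
We use two standard inequalities. By the inequality of Harris (1960), two increasing events of independent variables are nonnegatively correlated, while an increasing and a decreasing event are nonpositively correlated. The Poincaré inequality (O'Donnell 2014, Chapter 8) gives
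$$f(p)(1-f(p))\le p(1-p)I(p),\qquad\text{and hence}\qquad I(p)\ge 2\min\{f(p),1-f(p)\}.\tag{1}$$

*General power indices.* Following Dubey, Neyman and Weber (1981), we specify an index for all $n$ at once by a probability measure $\mu$ on $[0,1]$. Coalitions of size $i$ have weight $\int p^i(1-p)^{n-1-i}\,d\mu(p)$. The *responsibility* of $s$ and the *total responsibility* are then
$$\mathcal R(s)=\int I_s(p)\,d\mu(p),\qquad \mathcal R=\sum_s\mathcal R(s).$$
The uniform measure gives the Shapley value, and the point mass at $1/2$ gives the Banzhaf value.

We call $\mu$ *piecewise polynomial* if it consists of finitely many atoms and a piecewise polynomial density with finitely many pieces, all described by rational numbers. Let $K(\mu)\subseteq[0,1]$ be the closed support of $\mu$ after deleting any atoms at $0$ and $1$. The *mirror* of $\mu$ is its image under $p\mapsto 1-p$. The measure is always fixed and not part of the input.

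*Randomised algorithms.* An FPRAS has relative error $\varepsilon$ with probability at least $3/4$, and runs in time polynomial in the input size and $1/\varepsilon$. For all our estimates, the median of $O(\log(1/\delta))$ runs lowers the failure probability to $\delta$. We may therefore assume that polynomially many estimates are accurate simultaneously. Input probabilities are rational.

## 3 Random Coalitions

A player may be able to force a visit to $\{x,y\}$ without being able to force a visit to $x$ or to $y$. We show that this obstacle disappears in distribution when the coalition is favourable.

We start with a *locality property*. Fix $Z\subseteq S$ and let $J=S\setminus(Z\cup\partial Z)$. Whether $\mathrm{Attr}_O(A)=Z$ holds does not depend on $O\cap J$. Indeed, as long as the fixed-point iteration stays inside $Z$, no state of $J$ has a successor in the current set. Moreover, $\mathrm{Attr}_O(A)=Z$ implies $O\cap\partial Z=\varnothing$.

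**Lemma 1.** Let $O,D$ be random sets of states such that the pairs $(\mathbb 1[s\in O],\mathbb 1[s\in D])$ are independent over $s$. Suppose that $O\cup D=S$ and $\Pr[s\in O]\le\Pr[s\in D]$ for all $s$. Then for all $A,B,Z\subseteq S$ and $T\subseteq S\setminus Z$,
$$\Pr\big[\mathrm{Attr}_O(A)=Z,\ T\subseteq \mathrm{Attr}_O(A\cup B)\big]\le\Pr\big[\mathrm{Attr}_O(A)=Z,\ T\subseteq \mathrm{Attr}_D(B)\big].$$

*Proof.* Suppose $\mathrm{Attr}_O(A)=Z$. Let $O'=\partial Z\cup(O\cap J)$ and $Y=\mathrm{Attr}_{O'}(B)$. We claim that $Z\cup Y$ is closed under $\mathrm{Pre}_O$.

Take $s\in\mathrm{Pre}_O(Z\cup Y)\setminus Z$. As $s\notin\mathrm{Pre}_O(Z)$, it has a successor in $Y$. If $s\in O'$, this gives $s\in Y$. Otherwise $s\in J\setminus O$. Then all its successors lie in $Z\cup Y$ and none lies in $Z$, so again $s\in Y$. This proves the claim. Hence the event on the left implies $T\subseteq \mathrm{Attr}_{\partial Z\cup(O\cap J)}(B)$.

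Now condition on $O\setminus J$ and $D\setminus J$. By locality, this decides whether $\mathrm{Attr}_O(A)=Z$. If so, then $\partial Z\subseteq S\setminus O\subseteq D$. Also, $D\cap J$ stochastically dominates $O\cap J$. Thus $D$ conditionally dominates $\partial Z\cup(O\cap J)$, and the lemma follows from monotonicity. ∎

For the rest of the section, let $C$ be $\mathbf p$-random with $\mathbf p$ favourable. For states $u,u',x$ and a set $A$, define
$$r(u,u';x)=\Pr[u,u'\in\mathrm{Attr}_C(x)],\qquad r(u;x)=r(u,u;x),$$
$$\Phi_{u,u'}(A)=\sum_{x\in A}r(u,u';x)+\Big(\sum_{x\in A}r(u;x)\Big)\Big(\sum_{x\in A}r(u';x)\Big).$$

**Proposition 2 (Union bound for games).** For all $u,u'\in S$ and $A\subseteq S$,
$$\Pr[u\in\mathrm{Attr}_C(A)]\le\sum_{x\in A}r(u;x)\qquad\text{and}\qquad\Pr[u,u'\in\mathrm{Attr}_C(A)]\le\Phi_{u,u'}(A).$$

*Proof.* Take independent uniform variables $U_s\in[0,1]$. Let $C=\{s\mid U_s\le p_s\}$ and $D=\{s\mid U_s\ge1-p_s\}$. Both sets are $\mathbf p$-random, and $C\cup D=S$ because $\mathbf p$ is favourable.

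Let $T'\subseteq T\subseteq S$. Apply Lemma 1 with $O=C$ to $T\setminus T'$, and sum over all $Z$ with $Z\cap T=T'$. The right-hand sides sum to at most
$$\Pr[T'\subseteq\mathrm{Attr}_C(A),\ T\setminus T'\subseteq\mathrm{Attr}_D(B)].$$
The first event is decreasing in $U$ and the second is increasing. Applying Harris's inequality and summing over $T'$ gives
$$\Pr[T\subseteq\mathrm{Attr}_C(A\cup B)]\le\sum_{T'\subseteq T}\Pr[T'\subseteq\mathrm{Attr}_C(A)]\,\Pr[T\setminus T'\subseteq\mathrm{Attr}_C(B)].\tag{2}$$

We now use induction on $A$, starting from $\mathrm{Attr}_C(\varnothing)=\varnothing$. Taking $T=\{u\}$ and $B=\{y\}$ proves the first claim, and hence the second for $u=u'$. For $u\neq u'$ and $y\notin A$, inequality (2) bounds the probability for $A\cup\{y\}$ by
$$\Phi_{u,u'}(A)+r(u,u';y)+r(u;y)\sum_{x\in A}r(u';x)+r(u';y)\sum_{x\in A}r(u;x)\le\Phi_{u,u'}(A\cup\{y\}).\qquad∎$$

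**Example 3.** Let $u$ have exactly two successors $x$ and $y$, both absorbing. A visit to $\{x,y\}$ is certain, and $r(u;x)=r(u;y)=p_u$. The union bound reads $1\le2p_u$, so it fails for $p_u<1/2$.

Safety poses a second problem. *Safe* may be able to keep the play on safe cycles while *Reach* decides which cycle is used. We compare such wins with wins in which *Safe* names a recurring state in advance.

**Definition 4 (Lasso).** A coalition $C$ *forces a lasso at $w$* if $s_0\in\mathrm{Attr}_C(w)$ and $w\in\mathrm{Pre}_C(\mathrm{Attr}_C(w))$. We denote this event by $L_w$.

**Proposition 5.** Every transition system has a state $w$ with $\Pr[L_w]\ge 1/(4n^2)$.

*Proof.* Write $\mathrm{Opp}(A)=\mathrm{Attr}_{S\setminus C}(A)$ and $c(w)=\Pr[w\in\mathrm{Pre}_C(\mathrm{Attr}_C(w))]$. Lemma 1 applies to $O=S\setminus C$ and $D=C$, because $1-p_s\le p_s$. Taking $T=\{s_0\}$ and summing over all $Z\not\ni s_0$ gives
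$$\Pr[s_0\in\mathrm{Opp}(A\cup\{w\})]-\Pr[s_0\in\mathrm{Opp}(A)]\le r(s_0;w).\tag{3}$$

Next, suppose that $\mathrm{Opp}(A)=Z\ne S$ and $\mathrm{Opp}(A\cup\{w\})=S$. Then $w\notin Z$. Apply Lemma 1 to such a set $Z$ with $T=S\setminus Z$. On the event on its right-hand side, $w\notin\mathrm{Pre}_{S\setminus C}(Z)$, and so
$$w\in\mathrm{Pre}_C(S\setminus Z)\subseteq\mathrm{Pre}_C(\mathrm{Attr}_C(w)).$$
Summing over all $Z\not\ni w$ gives
$$\Pr[\mathrm{Opp}(A\cup\{w\})=S]-\Pr[\mathrm{Opp}(A)=S]\le c(w).\tag{4}$$

Let $A_0=\{w\mid r(s_0;w)<1/(2n)\}$. Adding its states one at a time, (3) yields $\Pr[\mathrm{Opp}(A_0)=S]\le\Pr[s_0\in\mathrm{Opp}(A_0)]\le1/2$. Adding all remaining states raises the first probability to $1$. By (4), some $w\notin A_0$ has $c(w)\ge1/(2n)$. Both conditions defining $L_w$ are increasing in $C$, so Harris's inequality gives $\Pr[L_w]\ge r(s_0;w)\,c(w)\ge1/(4n^2)$. ∎

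## 4 Stochastic Algorithm

To compute responsibility, we need averages over winning coalitions as well as their probability. A *test* is a randomised procedure $g$ that returns a nonnegative rational number for each coalition. For every fixed $C$, it must run in expected polynomial time and satisfy $\mathbb E[g(C)^2]\le1$. For each kind of event $E$, we consider the following problem.

**Estimation Problem**
$$\begin{cases}\text{Input:}&\text{a transition system, an event }E,\text{ a favourable }\mathbf p,\text{ a test }g,\ \varepsilon>0\\ \text{Output:}&\mathbb E[g(C)\,\mathbb 1_E]\text{ up to error }\varepsilon\Pr[E],\text{ with probability at least }3/4\end{cases}$$

For $g=1$, a solution in time polynomial in the input size and $1/\varepsilon$ is an FPRAS for $\Pr[E]$.

### 4.1 Reachability

Fix states $u,u',t$ and let $E$ be the event $u,u'\in\mathrm{Attr}_C(t)$. We allow two sources because a lasso has both a stem and a cycle. Write $r=\Pr[E]$ and $\Phi=\Phi_{u,u'}$. If $E$ fails for $C=S$, then $r=0$ and we return $0$. Otherwise $r\ge2^{-n}$.

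We reveal the coalition one state at a time. A *history* $h$ records the set $Q$ of revealed states and the set $C\cap Q$. Let
$$A(h)=\mathrm{Attr}_{C\cap Q}(t).$$
Using a fixed order on $S$, we next reveal the first unrevealed state of $\partial A(h)$. If there is none, we reveal the first unrevealed state of $S$. This produces random histories $h_0,\dots,h_n$. The sets $A(h_i)$ increase to $A(h_n)=\mathrm{Attr}_C(t)$. Let $\pi(h)=\Pr[E\mid h]$.

The next lemma shows that $\Phi$ is a good measure of how promising a history is.

**Lemma 6.** For every history $h$ of positive probability:

1. $\pi(h)\le\Phi(A(h))$;
2. $\mathbb E[\Phi(A(h_n))\mid h]\le2n^2\,\Phi(A(h))$;
3. $\Phi(A(h_0))\le2n^2r$.

*Proof.* Let $A=A(h)$. We first show that for all states $x,y$,
$$\Pr[x,y\in\mathrm{Attr}_C(t)\mid h]\le\Pr[x,y\in\mathrm{Attr}_C(A)],\tag{5}$$
where the right-hand side is unconditional.

Suppose that at some point up to $h$, the boundary of the current set had no unrevealed state. Then this boundary is disjoint from $C$, so the current set already equals $\mathrm{Attr}_C(t)$, and (5) is immediate. Otherwise, every revealed member of $C$ was on the boundary when it was revealed, and thus belongs to $A$. Therefore $\mathrm{Attr}_C(t)=\mathrm{Attr}_{C\setminus Q}(A)$. The set $C\setminus Q$ keeps its unconditional distribution, so (5) follows from monotonicity.

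Part 1 follows from (5) and Proposition 2. The same two facts give
$$\mathbb E[\Phi(A(h_n))\mid h]\le\sum_{x\in S}r(u,u';x)\sum_{z\in A}r(x;z)+\sum_{x,y\in S}r(u;x)\,r(u';y)\,\Phi_{x,y}(A).$$
Harris's inequality and transitivity give, for arbitrary states,
$$r(u,u';x)\,r(x;z)\le r(u,u';z),\qquad r(u;x)\,r(u';y)\,r(x,y;z)\le r(u,u';z).$$
The first inequality includes $r(u;x)\,r(x;z)\le r(u;z)$. Hence the term for each $x$ in the first sum, and the term for each $(x,y)$ in the second, is at most $\Phi(A)$. This proves part 2.

For part 3, all $x,y\in A(h_0)$ belong to $\mathrm{Attr}_C(t)$ for every $C$. Hence $r(u,u';x)\le r$ and $r(u;x)\,r(u';y)\le r(u;t)\,r(u';t)\le r$. ∎

**Lemma 7.** Suppose that all values $r(x,y;z)$ are known within a factor of $4$. Then, in expected polynomial time, we can sample a variable $X$ with $\mathbb E[X]=\mathbb E[g\,\mathbb 1_E]$ and $\mathrm{Var}[X]=O(n^3r^2)$.

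*Proof.* Let $\hat\Phi$ be $\Phi$ evaluated on the known approximations. It is within a factor of $16$ of $\Phi$. Let $m(h)$ be the largest power of two not exceeding $\hat\Phi(A(h))/\hat\Phi(A(h_0))$. Then $m(h_0)=1$, and $m$ does not decrease along histories. Since $r\geq 2^{-n}$, it has $O(n)$ bits. Lemma 6 gives
$$\pi(h)\le2^{10}n^2r\,m(h),\qquad \mathbb E[m(h_i)]\le2^9n^2.\tag{6}$$

Start with one *particle* at $h_0$ and run $n$ rounds. In each round, a particle at $h$ independently reveals one more state and obtains a history $h'$. It is then replaced by $m(h')/m(h)$ particles at $h'$. At the end, each particle holds a complete coalition. Let $X$ be the sum of $g(C)\mathbb 1_E/m(h)$ over the final particles, using independent calls to $g$.

By induction on $i$, every function $F$ on histories satisfies
$$\mathbb E\Big[\sum_{\text{particles }h\text{ after round }i}F(h)\Big]=\mathbb E[m(h_i)F(h_i)].\tag{7}$$
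Thus $X$ has the claimed mean. By (6), the expected number of particles is $O(n^2)$ in every round.

For the variance, let $\gamma(h)=\mathbb E[g\,\mathbb 1_E\mid h]$, so that $0\le\gamma(h)\le\pi(h)$. Let $X_i$ be the sum of $\gamma(h)/m(h)$ over the particles after round $i$, and set $X_{n+1}=X$. In one round, the contribution of a particle changes from $\gamma(h)/m(h)$ to $\gamma(h')/m(h)$. Hence $(X_i)$ is a martingale, and the changes due to different particles are conditionally independent.

We have $\pi(h')\le2\pi(h)$. If the revealed state joins $C$, this holds because that outcome has probability at least $1/2$. Otherwise it holds because $E$ is increasing. Consequently $\mathbb E[\gamma(h')^2\mid h]\le2\pi(h)^2$. In the last step, $\pi(h)\in\{0,1\}$ and $\mathbb E[g^2\mathbb 1_E\mid h]\le\pi(h)^2$. Using (7), (6) and $\mathbb E[\pi(h_i)]=r$, we obtain
$$\mathrm{Var}[X]\le\sum_{i=0}^n2\,\mathbb E\Big[\frac{\pi(h_i)^2}{m(h_i)}\Big]\le2^{11}(n+1)n^2r^2.\qquad∎$$

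**Proposition 8.** The estimation problem for the event $u,u'\in\mathrm{Attr}_C(t)$ is solvable in time polynomial in the input size and $1/\varepsilon$.

*Proof.* By Chebyshev's inequality, it suffices to average $O(n^3/\varepsilon^2)$ samples from Lemma 7. It remains to supply the approximations that the lemma assumes.

For $j=0,\dots,2n$, let $p_s^{(j)}=\max\{p_s,1-j/(4n)\}$. All these vectors are favourable, and the last is $\mathbf p$. For $j=0$ we have $C=S$, so all values $r(x,y;z)$ can be computed exactly.

A coalition for stage $j+1$ is obtained from one for stage $j$ by deleting each member independently with probability at most $1/(2n)$. With probability at least $1/2$, nothing is deleted. Each $r(x,y;z)$ therefore decreases by a factor of at most $2$ per stage. Approximations within a factor of $2$ at stage $j$ are thus within a factor of $4$ at stage $j+1$. Applying Lemma 7 with $g=1$ to all $n^3$ triples restores the factor $2$.

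We compute each estimate with failure probability $O(n^{-4})$, choosing the constant so that all are accurate with probability at least $7/8$. The expected time spent up to and including the first inaccurate estimate is polynomial. By Markov's inequality, aborting after a suitable polynomial time adds at most $1/8$ to the failure probability. ∎

### 4.2 Safety

Lassos do not cover all winning coalitions. However, we can move from any winning coalition to a lasso by redrawing states that do not affect the winning region.

**Theorem 9.** For favourable $\mathbf p$, the estimation problem is solvable in time polynomial in the input size and $1/\varepsilon$ for each of the events
$$s_0\in\mathrm{Attr}_C(A)\ \text{ for a given }A\subseteq S,\qquad v_{\mathrm{fw}}(C)=1,\qquad v_{\mathrm{pes}}(C)=1.$$
In particular, the probability of each event has an FPRAS.

*Proof.* For the first event, add an absorbing state $t$, make it the only successor of every state in $A$, and apply Proposition 8.

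Let $E$ be the event $v_{\mathrm{fw}}(C)=1$. We proceed in three steps.

*Lassos can be estimated.* Let $w\notin\mathit{Bad}$. On $L_w$, the set $X=\mathrm{Attr}_C(w)$ contains $s_0$ and satisfies $X\subseteq\mathrm{Pre}_C(X)$. It has no bad state, since bad states are absorbing. Hence $L_w\subseteq E$.

Redirect all transitions into $w$ to a new absorbing state $t$, and let $w$ keep its outgoing transitions. Then $L_w$ becomes the event that $w$ and $s_0$ are both attracted to $t$. Thus Proposition 8 applies to $L_w$.

*Every winning coalition is close to a lasso.* For $C\in E$, let $Z=S\setminus W_C$ and $J=S\setminus(Z\cup\partial Z)$. By locality, applied to $O=S\setminus C$, we have $\partial Z\subseteq C$, and changing $C$ inside $J$ does not change $Z$. Hence $E$ is partitioned into *cells*, each given by $Z$ and $C\setminus J$. Given one member of a cell $\Gamma$, we can sample from the distribution conditioned on $\Gamma$ by redrawing the states of $J$.

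Consider the subsystem induced by $W_C$. It contains $s_0$, has no bad state, and every state has a successor in it. Conditioned on $\Gamma$, the coalition on this subsystem is favourable, with probability $1$ on $\partial Z$ and $p_s$ on $J$. Only states of $\partial Z\subseteq C$ have lost successors, so a lasso in the subsystem is also a lasso in the full system. Proposition 5 therefore gives
$$\kappa(\Gamma):=\sum_{w\notin \mathit{Bad}}\Pr[L_w\mid\Gamma]\ge\frac1{4n^2}.$$

*Reweighting.* We define a test $\tilde g$, which is $0$ outside $E$. For $C$ in a cell $\Gamma$, repeatedly draw a uniform $w\in S$ and a coalition from $\Gamma$, until $w\notin\mathit{Bad}$ and $L_w$ holds. The number $\tau$ of attempts is geometric with mean $n/\kappa(\Gamma)\le4n^3$, so $\mathbb E[\tau^2]\le32n^6$. Draw one more independent coalition $C'$ from $\Gamma$ and return $\tau g(C')/(6n^3)$.

This is a test, and its mean on $\Gamma$ is $\mathbb E[g\mid\Gamma]/(6n^2\kappa(\Gamma))$. Therefore
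$$6n^2\sum_{w\notin\mathit{Bad}}\mathbb E[\tilde g\,\mathbb 1_{L_w}]=\sum_\Gamma\Pr[\Gamma]\,\mathbb E[g\mid\Gamma]=\mathbb E[g\,\mathbb 1_E].$$
We estimate each term on the left with accuracy parameter $\varepsilon/(6n^3)$. Since $\Pr[L_w]\le\Pr[E]$, the total error is at most $\varepsilon\Pr[E]$.

Finally, we reduce the backward event to the forward one. For each $i<k$, add a state $\rho_i'$ whose successors are $\rho_k$ and the original successors of $\rho_i$. It takes over the random membership of $\rho_i$. The state $\rho_i$ gets the two successors $\rho_{i+1}$ and $\rho'_i$, and belongs to *Safe* with probability $1$.

If *Safe* owns $\rho_i'$, she can move from $\rho_i$ to any original successor. Otherwise $\rho'_i$ is losing, and her only useful move is to $\rho_{i+1}$. The new forward game thus equals $v_{\mathrm{pes}}$, and its probabilities are favourable. ∎

For $p=1/2$, the random coalitions of both players are favourable in the forward game. So both the winning and the losing coalitions of $v_{\mathrm{fw}}$ can be counted approximately.

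## 5 Normalised Responsibility

The *share* of a state $s$ is $\mathcal R(s)/\mathcal R$, or $0$ if $\mathcal R=0$. For each fixed $\mu$, the following problem has a forward and a backward variant.

**Normalisation Problem**
$$\begin{cases}\text{Input:}&\text{a transition system, a counterexample (backward variant only), }\varepsilon>0\\ \text{Output:}&\text{all shares up to error }\varepsilon,\text{ with probability at least }3/4\end{cases}$$

We call the problem *tractable* if it is solvable in time polynomial in $n$ and $1/\varepsilon$. We call it *hard* if its tractability implies $\mathsf{NP}=\mathsf{RP}$.

### 5.1 Tractable Indices

**Proposition 10.** Let $\mu$ be piecewise polynomial. Suppose that $K(\mu)$ is empty, or that $K(\mu)=[a,b]$ with $a\le1/2\le b$, where $a=0$ in the backward variant. Then all $\mathcal R(s)$ can be estimated up to error $\varepsilon\mathcal R$ in randomised time polynomial in $n$ and $1/\varepsilon$.

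*Proof.* Each of $I_s(0)$ and $I_s(1)$ is computed exactly by solving two games. This settles the case $K(\mu)=\varnothing$. Otherwise, we may delete the atoms at $0$ and $1$ and rescale $\mu$. Let
$$M=\min\{f(b),\,1-f(a)\}.$$
We show that $\mathcal R\ge M/\mathrm{poly}(n)$, and then estimate each $\mathcal R(s)$ up to $O(\varepsilon' M)$ for any given $\varepsilon'>0$.

There is a $p_0\in[a,b]$ with $\min\{f(p_0),1-f(p_0)\}\ge M/2$. Take $b$ if $f(b)\le1/2$, take $a$ if $f(a)\ge1/2$, and otherwise take a point where $f=1/2$. Consider the interval
$$P=\Big\{\Big(1-\frac1{2n}\Big)p_0+\frac{x}{2n}\ \Big|\ x\in[a,b]\Big\}\subseteq[a,b].$$
For $p\in P$, we have $p\ge(1-\frac1{2n})p_0$ and $1-p\ge(1-\frac1{2n})(1-p_0)$. Every coalition is therefore at least half as likely under $p$ as under $p_0$. By (1), $I(p)\ge M/2$ on $P$, so $\mathcal R\ge\mu(P)M/2$.

If $a=b$, then $\mu(P)=1$. Otherwise, the density is a nonzero polynomial on every piece of $[a,b]$. The interval $P$ contains a subinterval of length $\Omega(1/n)$ at distance $\Omega(1/n)$ from the finitely many roots and breakpoints. Hence $\mu(P)=\Omega(n^{-d-1})$, where $d$ is the largest degree. This proves the lower bound on $\mathcal R$.

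To estimate $\mathcal R(s)$, let $C$ contain each state with probability $b\geq 1/2$, and use the following test. If $s\notin C$, return $0$. Otherwise, draw $p$ from $\mu$ and keep each member of $C\setminus\{s\}$ with probability $p/b$. For the resulting set $C'$, return $v(C'\cup\{s\})-v(C')$. This can be implemented exactly: $|C'|$ has an explicit rational distribution, and $C'$ is uniform given its size.

The test has mean $b\,\mathcal R(s)$. By monotonicity, it vanishes unless $v(C)=1$. Theorem 9 therefore yields $\mathcal R(s)$ up to error $2\varepsilon'f(b)$. In the backward variant, $f(a)=f(0)=0$ and $M=f(b)$, so we are done.

In the forward variant, we can apply the same construction to the game of *Reach*,
$$v^*(D)=1-v_{\mathrm{fw}}(S\setminus D)=\mathbb 1[s_0\in\mathrm{Attr}_D(\mathit{Bad})].$$
Under the mirror of $\mu$, it has the same responsibilities. Since $1-a\ge1/2$, Theorem 9 yields $\mathcal R(s)$ up to error $2\varepsilon'(1-f(a))$. We estimate $f(b)$ and $1-f(a)$ within a factor of $2$ and use the construction belonging to the smaller estimate. Its error is at most $8\varepsilon'M$. ∎

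Running this algorithm with accuracy $\varepsilon/(4n)$ and dividing by the sum of the estimates solves the normalisation problem. Since $\max_s\mathcal R(s)\ge\mathcal R/n$, it also gives an FPRAS for the total and for the largest responsibility. Furthermore, the state with the largest estimate has at least $1-\varepsilon$ times the maximal responsibility.

Proposition 10 covers the Banzhaf value only in the forward variant. In the backward variant, we can use the optimistic game $v_{\mathrm{opt}}$, in which *Safe* additionally controls all states off the counterexample. Baier et al. (2024) show that $v_{\mathrm{pes}}\le v_{\mathrm{opt}}$. They also show that the states with positive optimistic Banzhaf responsibility lie on the counterexample and can be found in polynomial time. Let $\omega$ be their number.

**Corollary 11.** Given a lower bound $\lambda>0$ on the fraction of losing coalitions, the backward normalisation problem for the Banzhaf value is solvable in time polynomial in $n$, $1/\varepsilon$ and $1/\lambda$. One can always take $\lambda=2^{-\omega}$.

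*Proof.* The first construction above has error $2\varepsilon'f(1/2)$, and (1) gives $\mathcal R\ge4\lambda f(1/2)$. States of Banzhaf value $0$ never change $v_{\mathrm{opt}}$, and $v_{\mathrm{opt}}(\varnothing)=0$. Hence every coalition that avoids the $\omega$ responsible states loses in $v_{\mathrm{opt}}$, and thus in $v_{\mathrm{pes}}$. ∎

### 5.2 Hard Indices

A *gap* of $\mu$ is an interval $(a,b)$ with rational endpoints $0<a<b<1$ such that $\mu((a,b))=0$ and $\mu([b,1))>0$. The gap is *high* if $b>1/2$.

**Proposition 12.** Let $\mu$ be any probability measure on $[0,1]$. The following statements hold even for systems with at most two successors per state and no cycles other than two absorbing states.

1. If $\mu$ or its mirror has a high gap, the forward normalisation problem is hard.
2. If $\mu$ has a gap, or if $\varnothing\ne K(\mu)\subseteq[0,1/2)$, the backward normalisation problem is hard.
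3. For fixed $p\in(0,1/2)$, the probability of $v_{\mathrm{fw}}(C)=1$ has no FPRAS unless $\mathsf{NP}=\mathsf{RP}$. The same holds for reachability.

*Proof sketch.* We reduce from Vertex Cover. A gadget with a sharp threshold inside the gap makes all $p\le a$ irrelevant. For $p\ge b$, *Reach* essentially wins only through rare events. One kind corresponds to a vertex cover, and the other to a reference state $z$. The share of $z$ reveals which kind is more likely. The construction needs a reliable disjunction for *Safe*. This is provided by the bias $p>1/2$ in the forward variant and by the counterexample in the backward variant. The full proof is in the appendix. ∎

Together, the two propositions yield the classification.

**Theorem 13 (Dichotomy).** Let $\mu$ be piecewise polynomial.

1. The forward normalisation problem is tractable if $K(\mu)$ is empty or an interval containing $1/2$. Otherwise it is hard.
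2. The backward normalisation problem is tractable if $K(\mu)$ is empty or an interval containing $[0,1/2]$. Otherwise it is hard.

*Proof.* Tractability follows from Proposition 10. Let $K=K(\mu)$ be nonempty.

If $K$ is not an interval containing $1/2$, it is a proper closed subset of the convex hull of $K\cup\{1/2\}$. The interior of this hull then contains a nondegenerate closed interval with rational endpoints that avoids $K$ and lies on one side of $1/2$. This gives a high gap of $\mu$ or of its mirror, so Proposition 12(1) applies.

If $K\neq[0,\max K]$, the same argument gives a gap of $\mu$. If $K=[0,\max K]$ does not contain $[0,1/2]$, then $K\subseteq[0,1/2)$. In both cases Proposition 12(2) applies. ∎

| Measure $\mu$ | Forward | Backward |
|---|---|---|
| uniform on $[0,1]$ (Shapley) | tractable | tractable |
| point mass at $1/2$ (Banzhaf) | tractable | hard |
| point mass at $p\in(0,1)\setminus\{1/2\}$ | hard | hard |
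| uniform on $[0,1/2]$ | tractable | tractable |
| uniform on $[0,1/3]$ | hard | hard |
| uniform on $[1/2,1]$ | tractable | hard |

*Table 1: Complexity of the normalisation problem for some indices. The first row already follows from ordinary sampling.*

## 6 Conclusion

Assuming $\mathsf{NP}\neq\mathsf{RP}$, we have determined for which piecewise polynomial power indices the shares of responsibility for a safety violation can be approximated. Exponentially small responsibilities are not an obstacle in themselves. The rare wins of a player can be estimated whenever that player receives each state with probability at least $1/2$.

This singles out the Banzhaf value. It is the only point mass in $(0,1)$ that meets this condition for both players of the forward game. A counterexample breaks the symmetry, because *Safe* may deviate from it and *Reach* may not. As a result, backward responsibility has strictly fewer tractable indices.

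**Future Work:** We have not implemented the algorithms or optimised their running times, whose exponents are large. Faster versions are needed for practical use. It also remains open whether Theorem 9 extends to Büchi and parity objectives. Our proof for safety redraws the interior of the winning region, and for these objectives that step can change the winner.

## Appendix: Proof of Proposition 12

Our systems have a safe absorbing state ✓ and a bad absorbing state ✗, and are otherwise acyclic. Call a state *won* if *Safe* wins from it, and *lost* otherwise. Consider a state with two successors that is not on the counterexample. If its successors have the same status, it has that status too. If they differ, it is won exactly if it belongs to $C$.

### A.1 Threshold Gadget

For $1\le i\le N$, the gadget $\mathrm{Thr}_{N,i}(x,y)$ has states $(d,j)$ with $0\le j\le d<N$. The successors of $(d,j)$ are $(d+1,j)$ and $(d+1,j+1)$. Here $(N,j)$ stands for $x$ if $j\ge i$, and for $y$ otherwise. We identify the gadget with its entry $(0,0)$. If $x$ and $y$ have the same status, so does the entry.

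**Lemma 14.** Let each gadget state belong to $C$ independently with probability $p$. If $x$ is won and $y$ is lost, the entry is won exactly if at least $i$ of $N$ independent $p$-coins succeed. If $x$ is lost and $y$ is won, the same holds with $N+1-i$ in place of $i$. If the membership of one state is fixed, at least $N-1$ of the coins remain independent $p$-coins.

*Proof.* For the analysis, extend every row to all $j\in\mathbb Z$. The added states are unreachable from the entry. In the first case, backward induction shows that $(d,j)$ is won exactly if $j\ge\tau_d$, where $\tau_N=i$ and
$$\tau_d=\tau_{d+1}-\mathbb 1[(d,\tau_{d+1}-1)\in C].$$
Each step inspects one state of row $d$, chosen according to the later rows. The indicators are therefore independent $p$-coins, except possibly in a row with a fixed state. The entry is won exactly if $\tau_0\le0$. The second case follows from the reflection $j\mapsto d-j$. ∎

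### A.2 Measures with a Gap

Let $(a,b)$ be a gap of $\mu$, which we assume to be high in the forward variant. Take a graph with $\nu$ vertices and $m\ge1$ edges, and a bound $k\le\nu$ on the size of a vertex cover. Let
$$\ell=(\nu+m)^2,\qquad N=2\ell^2+1.$$
We assume that the instance is sufficiently large. All hidden constants depend only on $\mu$, $a$ and $b$.

*Construction.* Let $\theta=\mathrm{Thr}_{N,\lceil N(a+b)/2\rceil}(✓,✗)$. A *chain* of length $L$ consists of new states $y_1,\dots,y_L$, where $y_j$ has the successors $y_{j-1}$ and $\theta$, and $y_0=✗$. Its *end* is $y_L$. We add:

- for each vertex $u$, a chain of length $2\ell$ with end $x_u$;
- one chain of length $(2k+1)\ell$ with end $z$;
- for each edge $e=\{u,u'\}$, a state $d_e$ with successors $x_u,x_{u'}$, and a state $c_e$ with successors $d_e,z$.

In the forward variant, we join the states $c_e$ by a binary tree of $m-1$ gadgets $\mathrm{Thr}_{N,(N+1)/2}$. Its root is the initial state.

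In the backward variant, the counterexample is a path of $Nm$ new states followed by ✗. These states are divided into $m$ groups of size $N$, and each state in group $e$ has an additional transition to $c_e$. *Safe* wins exactly if, for some $e$, the state $c_e$ is won and group $e$ meets $C$.

In both variants, $n=\ell^{O(1)}$.

*An idealised game.* Let $v^\circ(C)=1$ if some $c_e$ is won after replacing $\theta$ by ✓, and $v^\circ(C)=0$ otherwise. Define $I_s^\circ$ and $I^\circ$ accordingly. Lemma 14 and the Chernoff bound show that the following statements fail with probability $e^{-\Omega(N)}$. This holds uniformly in $p$, even if one membership is fixed.

- For $p\le a$, the state $\theta$ is lost. Then all $c_e$ are lost and $v(C)=0$.
- For $p\ge b$, the state $\theta$ is won. In the forward variant, each gadget of the tree is won whenever one of its two exits is, because $b>1/2$. In the backward variant, every group meets $C$. Then $v(C)=v^\circ(C)$.

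Hence there is an $\eta=e^{-\Omega(\ell^2)}$ with
$$\Pr[v\ne v^\circ]\le\eta\ \text{ for all }p\ge b,\qquad\Big|\mathcal R(s)-\int_{[b,1]}I^\circ_s\,d\mu\Big|\le\eta\ \text{ for all }s.\tag{8}$$

Fix $p\ge b$. Let $q=1-p$ and $F=\Pr[v^\circ(C)=0]$. In the idealised game, the end of a chain of length $L$ is lost exactly if the chain avoids $C$, which has probability $q^L$.

If $v^\circ(C)=0$, some chain end is lost. Conversely, $v^\circ(C)=0$ holds if $z$ is lost and no $c_e$ belongs to $C$. Together with (1), this gives
$$q^{(2k+1)\ell+m}\le F\le(\nu+1)q^\ell\le\tfrac12,\qquad I^\circ\ge2F.\tag{9}$$

Fix $b'<1$ with $\mu([b,b'])>0$. By (9),
$$\int_{[b,1]}I^\circ\,d\mu\ge2\mu([b,b'])\,(1-b')^{(2k+1)\ell+m}=e^{-O(\ell^{3/2})}.$$
So the errors in (8) change each share by only $e^{-\Omega(\ell^2)}$.

*There is a cover of size at most $k$.* The idealised game is lost if $C$ avoids the chains of the cover and all states $d_e,c_e$. Thus
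$$F\ge q^{2k\ell+2m}.\tag{10}$$
The membership of $z$ matters only if the rest of its chain avoids $C$. Hence
$$I_z^\circ\le q^{(2k+1)\ell-1}\le(1-b)^{\ell-2m-1}I^\circ.$$
After integration, the share of $z$ is $e^{-\Omega(\ell)}$.

*There is no such cover.* If $z$ is won and $v^\circ(C)=0$, then the vertices $u$ with $x_u$ lost form a cover. Such a cover has at least $k+1$ vertices, so the lost $x_u$ form one with probability at most
$$2^\nu q^{(2k+2)\ell}\le F/2,\tag{11}$$
where the inequality uses (9). Every state $s$ satisfies
$$q\,I^\circ_s=F-\Pr[v^\circ(C\cup\{s\})=0].$$
As $z$ is won whenever $z\in C$, we obtain $qI^\circ_z\ge F/2\ge qI_s^\circ/2$ for all $s$. Hence $I_z^\circ\ge I^\circ/(2n)$ for $q>0$, and by continuity for $q=0$. After integration, the share of $z$ is at least $1/(3n)$.

Solving the normalisation problem with $\varepsilon=1/(100n)$ distinguishes the two cases. Tractability would therefore give $\mathsf{NP}\subseteq\mathsf{BPP}$, and hence $\mathsf{NP}=\mathsf{RP}$. This proves the first alternatives of parts 1 and 2.

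### A.3 Remaining Cases

*The mirror has a high gap.* Build the forward system for the mirror of $\mu$, with game $v$, and exchange ✓ and ✗. Every play ends in one of these two states, so the new game is $v^*(C)=1-v(S\setminus C)$. It satisfies $I^*_s(p)=I_s(1-p)$. Its responsibilities under $\mu$ are therefore those analysed above. This completes part 1.

*The support lies below $1/2$.* Let $c=\max K(\mu)<1/2$. Let $\mu'$ be the probability measure proportional to $p(2-p)\,d\mu(p)$. Its mirror has a gap $(a,b)$ with $1/2<a<b<1-c$. Take the system of the previous paragraph for $\mu'$, with game $v^*$ and winning probability $f^*$.

Add a counterexample $\rho_0\rho_1✗$ in which both new states also have a transition to the old initial state. Then $v_{\mathrm{pes}}(C)=v^*(C)$ if $C$ meets $\{\rho_0,\rho_1\}$, and $v_{\mathrm{pes}}(C)=0$ otherwise. Thus
$$I_s(p)=p(2-p)\,I^*_s(p)\ \text{ for old states }s,\qquad I_{\rho_i}(p)=(1-p)f^*(p).$$
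So the responsibilities of the old states are proportional to their forward responsibilities under $\mu'$.

For $p\le c$, (8) and (9) give $f^*(p)\le1/2+\eta\le3/4$. By (1),
$$I_{\rho_i}(p)\le4f^*(p)(1-f^*(p))\le4p(2-p)\,I^*(p).$$
The bound $I_{\rho_i}(p)\le4p(2-p)I^*(p)$ also holds at $p=1$, and $\mu$ has no mass in $(c,1)$. Each new state therefore has at most four times the total responsibility of the old states. The share of $z$ shrinks by a factor of at most $9$, so it is either $e^{-\Omega(\ell)}$ or at least $1/(27n)$. Accuracy $1/(100n)$ still distinguishes the cases. This completes part 2.

*Winning probabilities.* For fixed $p\in(0,1/2)$, use the exchanged forward system for the point mass at $p$. By (8), its winning probability is within $\eta$ of $F$, evaluated at $q=p$. If a cover of size at most $k$ exists, then $F\ge p^{2k\ell+2m}$ by (10). Otherwise, distinguishing whether $z$ is lost and using (11) gives $F\le2p^{(2k+1)\ell}$.

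These bounds differ by a factor of $e^{\Omega(\ell)}$, and $\eta$ is negligible compared with both. An FPRAS would therefore decide Vertex Cover. Since avoiding ✗ is the same as reaching ✓ in these systems, the statement also holds for reachability. This proves part 3. ∎
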